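# List Replicable Bandits with Optimal List Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is $(L,\delta)$-*list replicable* if, on every instance, its entire action sequence lies with probability at least $1-\delta$ in a list of $L$ sequences determined by that instance. No random seed is shared between runs. At high confidence, the known algorithms with $\widetilde O(\sqrt T)$ regret need lists of size $2^K$ or $K^{O(\log\log T)}$ for $K$ arms, and $d^{O(\log\log T)}$ for $d$-dimensional linear bandits. We determine the optimal list size in both settings. For $K$ arms, `ListElim` has list size $K$, the smallest possible, and regret $\widetilde O(K^{3/2}\sqrt T)$. For linear bandits we introduce `ListRound`, a rounding scheme whose list sizes add across adaptively chosen batches instead of multiplying. It yields `ListLin`, which has list size $O(d\log\log T)$ and regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ on every action set. Finally, we prove a matching lower bound for $d\ge5$. More generally, for regret $\Gamma\sqrt T$ with $\mathrm{poly}(d,\log T)\le\Gamma\le T^{1/8}$, the optimal list size is $\Theta\big(d\log\frac{\log T}{\log\Gamma}\big)$.

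## 1 Introduction

A replicable algorithm returns the same answer on two independent samples, provided that the two runs use the same random seed (Impagliazzo et al., 2022). List replicability removes the seed: every run must land, with high probability, in a short list that depends only on the data distribution (Dixon et al., 2023; Chase et al., 2023). It has recently been studied for bias estimation (Chen et al., 2026), classification (Blondal et al., 2026) and tabular reinforcement learning (Zhang et al., 2025).

For bandits, the object to be replicated is the whole sequence of actions, called the *trace*. Most work assumes a shared seed (Esfandiari et al., 2023; Deb et al., 2026; Deb and Banerjee, 2026). The closest work to ours is Chen et al. (2025), who introduced list replicable bandits and proved the following bounds. Here $B>1$ is any integer.

| Setting | List size | Regret |
|---|---|---|
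| $K$ arms | $2^K$ | $\widetilde O(\sqrt{KT})$ |
| $K$ arms | $O(K/\delta)$ | $\widetilde O(K^{3/2}\sqrt T/\delta)$ |
| $K$ arms | $(K+1)^{B-1}$ | $\widetilde O(K^{3/2}T^{1/2+2^{-(B+1)}})$ |
| $K$ arms | $K$ | order $T^{2/3}$ |
| Linear | $(2d+1)^{B-1}$ | $\widetilde O(d^2T^{1/2+2^{-(B+1)}})$ |

They also showed that, for small $\delta$, list size $K-1$ is incompatible with sublinear regret. This leaves open how many traces are needed for $\widetilde O(\sqrt T)$ regret. For $\delta=1/T$, these results do not even give a list of size polynomial in $\log T$ and in $K$ or $d$.

Our starting point is the shared-seed algorithm `RepLinUCB` of Deb et al. (2026). It rounds a regression estimate with randomly shifted cells, in the geometry in which that estimate is accurate, and it does so only at a few batch boundaries. The rounded history therefore determines the next design, which they use to keep two runs together.

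The same structure also arranges *all* likely runs into a tree. If each node of the tree has its own shift, then branching is rare and independent across nodes. The number of leaves then has so light a tail that one fixed choice of shifts works for every instance.

Our **main contributions** are as follows.

1. **MAB.** `ListElim` (Algorithm 1) has the optimal list size $K$ and regret $O\big(K^{3/2}\sqrt{T\log(KT/\delta)}\big)$.
2. **Rounding.** `ListRound` (Algorithm 2) rounds $B$ adaptively produced estimates, at increasingly fine scales, with only $O(dB)$ possible output sequences.
3. **Linear Bandits.** `ListLin` (Algorithm 3) lowers the list size from $(2d+1)^{B-1}$ to $O(dB\log(2dB))$ at the same regret up to logarithms. With one more factor of $d$ in the regret, the list size is $O(dB)$.
4. **Lower Bound.** On an action set built from nested helices, $\widetilde O(\sqrt T)$ regret forces $\Omega(d\log\log T)$ traces, even for $\delta=1/2$. Thus linear bandits, unlike $K$-armed bandits, admit no list size independent of the horizon.

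## 2 Preliminaries

The learner knows the horizon $T\ge4$. In round $t$ it plays $a_t$ and observes a reward. Its regret $\mathrm{Reg}(T)$ is the sum of the gaps of the actions played, where the gap of an action is the best mean reward minus its own. Ties are broken by fixed rules, and logarithms are natural unless a base is shown.

**Multi-Armed Bandits.** Arm $a\in[K]$ has i.i.d. rewards with mean $\mu_a\in[0,1]$ and $1$-sub-Gaussian noise. Its gap is $\Delta_a=\max_b\mu_b-\mu_a$.

**Linear Bandits.** Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$. The action set $A\subseteq\Theta$ is compact and known, and $\theta\in\Theta$ is unknown. The reward is $\langle a_t,\theta\rangle$ plus conditionally $1$-sub-Gaussian noise. For $x\in\mathbb R^d$ and $a\in\operatorname{conv}A$, write
$$\Delta_x(a)=\max_{b\in A}\langle x,b\rangle-\langle x,a\rangle .$$

**List Replicability.** We use the definition of Chen et al. (2025).

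> **Definition 2.1 (List Replicable Bandit).** An algorithm is $(L,\delta)$-list replicable if for every instance there is a set $\mathcal L$ of at most $L$ traces with $\mathbb P\big((a_1,\dots,a_T)\in\mathcal L\big)\ge1-\delta$. The probability is over the rewards and any internal randomness.

All our algorithms are deterministic. The lower bound also covers randomized algorithms.

## 3 List Replicable Multi Armed Bandit

In successive elimination (Even-Dar et al., 2006), an arm whose gap is near a threshold may leave in either of two phases. Each arm can therefore double the number of traces.

We arrange that each removal adds at most one trace. A run carries a *label*, the index of its most recent close decision, and different labels use disjoint thresholds. Distinct histories turn out to have distinct labels, so a given gap can be near a threshold for only one history.

**Algorithm 1: List Replicable Elimination (`ListElim`)**

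Let $\eta_j=2^{-j}/(8K)$, $\ \tau_{j,c}=2^{-j}(2-c/K)$ and $n_j=\lceil8\eta_j^{-2}\log(2KT/\delta)\rceil$. Initially all arms are active, the removal count is $i=0$, and the label is $c=0$. In phase $j=1,2,\dots$, until $T$ pulls have been made:

1. Pull the active arms in index order until each has $n_j$ samples.
2. From the empirical means, set $\widehat\Delta_a=\max_{b\text{ active}}\widehat\mu_b-\widehat\mu_a$.
3. While the active arm $a$ with the largest $\widehat\Delta_a$ has $\widehat\Delta_a\ge\tau_{j,c}-2\eta_j$:
   - remove $a$ and set $i\leftarrow i+1$;
   - if $\widehat\Delta_a\le\tau_{j,c}+2\eta_j$, call this removal *close* and set $c\leftarrow i$.

> **Theorem 1 (List Size and Regret of `ListElim`).** Algorithm 1 is $(K,\delta)$-list replicable. With probability at least $1-\delta$,
> $$\mathrm{Reg}(T)=O\Big(\min\Big\{\sum_{a:\Delta_a>0}\frac{K^2\log(KT/\delta)}{\Delta_a},\ K^{3/2}\sqrt{T\log(KT/\delta)}\Big\}\Big).$$

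The proof is in Appendix A.

**Remark 3.1 (Comparison).** The list size meets the lower bound of Chen et al. (2025) exactly. Their algorithm with this list size has regret of order $T^{2/3}$. Theorem 1 also improves their $O(K/\delta)$ and $(K+1)^{B-1}$ list sizes with no loss in regret beyond logarithms.

## 4 List Replicable Rounding

We first apply the tree argument directly to `RepLinUCB`. We keep its whitening, shifted grid and determinant trigger, but fix a separate shift for every history.

**Proposition 4.1.** *Let $A_1,\dots,A_T\subseteq\Theta$ be compact action sets, one per round, known in advance. There is a deterministic $(O(d\log T),\delta)$-list replicable algorithm whose regret is $\widetilde O(d^{7/2}\sqrt T)$ with probability at least $1-\delta$.*

The factor $\log T$ comes from a union bound over all parameters. To remove it, we make the construction local, in a geometry that is common to all histories. Given scales $\varepsilon_1\ge\dots\ge\varepsilon_B>0$, define pseudometrics on $\mathbb R^d$ by
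$$D_j(x,y)=\max_{a\in\operatorname{conv}A}\Big|\log\frac{\varepsilon_j+\Delta_x(a)}{\varepsilon_j+\Delta_y(a)}\Big| .$$
This is the metric of Thompson (1963), applied to regularized gap functions. Decreasing $\varepsilon_j$ moves each ratio away from $1$, so $D_1\le\dots\le D_B$.

Fix a slack parameter $\gamma\ge2$, and put
$$W=\gamma dB,\qquad \kappa=\frac1{3000\,W\log W}.$$
Let $\mathcal N_j$ be a maximal subset of $\Theta$ whose points are at pairwise $D_j$-distance more than $\kappa/B$. It is finite by compactness.

**Algorithm 2: Rounding with History-Dependent Shifts (`ListRound`)**

The algorithm has a fixed table of shifts $u_{h,x}\in[0,1]$. At step $j=1,\dots,B$:

1. Receive an estimate $\widehat\theta_j$. Let $h=(\widetilde\theta_1,\dots,\widetilde\theta_{j-1})$ be the previous outputs.
2. Return $\widetilde\theta_j\in\arg\max_{x\in\mathcal N_j}\{u_{h,x}-D_j(\widehat\theta_j,x)\}$.

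> **Theorem 2 (Accuracy and List Size of `ListRound`).** There is a table of shifts such that, for every $\theta\in\Theta$:
>
> 1. If $D_j(\widehat\theta_j,\theta)\le\kappa$, then $D_j(\widetilde\theta_j,\theta)\le\log3$.
> 2. Over all inputs with $D_j(\widehat\theta_j,\theta)\le\kappa$ for every $j$, the sequence $(\widetilde\theta_1,\dots,\widetilde\theta_B)$ takes at most $O(dB\log W/\log\gamma)$ values.

Proposition 4.1 and Theorem 2 are proved in Appendix B.

### 4.1 Comparison with Earlier Rounding Schemes

Secluded partitions round one vector in $\ell_\infty$ with list size $d+1$ (Dixon et al., 2023). Applying such a scheme once per batch gives only the product of the list sizes. Blondal et al. (2026) prove an additive bound for the concatenation of two concept classes. In our setting, each output must be committed before the next estimate exists, and the geometry changes with the scale.

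Exponentially distributed shifts of Voronoi cells, and Lemma B.1 below, come from Miller et al. (2013, 2015). Using the local lemma to obtain good partitions of doubling spaces follows Gupta et al. (2003) and Filtser (2019). Our addition is to index the shifts by history and to bound the total branching over all surviving histories at once.

## 5 List Replicable Linear Bandit

It remains to estimate $\theta$ in the metric $D_j$ at low regret. We explore the part of $\operatorname{conv}A$ that looks nearly optimal under the last rounded estimate. The scales follow the usual doubly exponential schedule for batched bandits (Perchet et al., 2016).

**Lemma 5.1 (Design).** *Let $C\subseteq\operatorname{conv}A$ be nonempty, compact and convex. There is a distribution $p$ on at most $3d^2$ points of $A$, with mean in $C$, such that $\langle b,v\rangle^2\le d\,\mathbb E_{a\sim p}\langle a,v\rangle^2$ for all $b\in C$ and $v\in\mathbb R^d$.*

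Fix one such design for each $C$, and set
$$\beta^2=8\big(d\log5+\log(B/\delta)\big),\qquad G=\frac{64d\beta^2}{\kappa^2},\qquad \varepsilon_j=(G/T)^{(1-2^{-j})/2}\quad(0\le j\le B).$$

**Algorithm 3: List Replicable Linear Bandit (`ListLin`)**

If $G>T$, play one fixed action throughout. Otherwise set $\widetilde\theta_0=0$ and proceed as follows, stopping after $T$ rounds.

1. For $j=1,\dots,B$:
   - let $C_j=\{a\in\operatorname{conv}A:\Delta_{\widetilde\theta_{j-1}}(a)\le5\varepsilon_{j-1}\}$, with design $p_j$;
   - in a fixed order, play each $a$ exactly $\lceil p_j(a)G/\varepsilon_j^2\rceil$ times;
   - let $\widehat\theta_j$ be the minimum-norm least squares estimate from this batch;
   - obtain $\widetilde\theta_j$ from `ListRound`.
2. In all remaining rounds, play a maximizer of $\langle\widetilde\theta_B,\cdot\rangle$ over $A$.

> **Theorem 3 (List Size and Regret of `ListLin`).** For every action set, every $B\ge1$ and every $\gamma\ge2$, Algorithm 3 is $(L,\delta)$-list replicable with $L=O\big(dB\log(\gamma dB)/\log\gamma\big)$. With probability at least $1-\delta$,
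> $$\mathrm{Reg}(T)\le\big(23B+2T^{2^{-(B+1)}}\big)\sqrt{GT},$$
> where $\sqrt G=O\big(\gamma d^{3/2}B\log(\gamma dB)\sqrt{d+\log(B/\delta)}\big)$.

Lemma 5.1 and Theorem 3 are proved in Appendix C.

**Remark 5.1 (List Size Improvement).** It suffices to consider $B\le\lceil\log_2\log_2T\rceil$. With $\gamma=2$, the regret matches that of Chen et al. (2025) up to logarithms, and the list size falls from $(2d+1)^{B-1}$ to $O(dB\log(2dB))$. At $B=\lceil\log_2\log_2T\rceil$:

- $\gamma=\log_2T$ gives list size $O(d\log\log T+d\log d)$ and regret $\widetilde O(d^2\sqrt T)$;
- $\gamma=d\log_2T$ gives list size $O(d\log\log T)$ and regret $\widetilde O(d^3\sqrt T)$.

**Remark 5.2 (The Table of Shifts).** The table is not a shared seed. It is determined by $A$ and the algorithm's parameters, and it works for every $\theta$. It can be exponentially large in $d$, and we do not claim polynomial running time.

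## 6 Lower Bound for Linear Bandits

Already for $K$ arms, $\widetilde O(\sqrt T)$ regret requires order $\log\log T$ batches (Gao et al., 2019), yet Theorem 1 has a list size independent of $T$. A lower bound on list size therefore cannot come from counting batches. The next result obtains one from the geometry of the action set.

> **Theorem 4 (Lower Bound).** Let $d\ge5$, $B\ge1$ and $N=B\lfloor(d-2)/3\rfloor$, and suppose $T^{4^{-B}}\ge(5N)^{10}$. There are finite sets $A,\Theta_0\subseteq\Theta$ with the following property under standard Gaussian noise. If an algorithm satisfies
> $$\mathbb E_\theta[\mathrm{Reg}(T)]\le \frac{T^{1/2+4^{-B}}}{(5N)^{10}}\qquad\text{for all }\theta\in\Theta_0,$$
> then for some $\theta\in\Theta_0$ every trace has probability at most $1/N$. In particular, $(L,\delta)$-list replicability requires $L\ge(1-\delta)N$.

The parameters lie along a thin helix, and the corresponding optimal actions lie along a wide one. To keep its regret low, the learner must reveal early which half of the helix it favors, and for some parameter this choice is ambiguous. Neighboring parameters cannot yet be distinguished at that time. Their optimal actions are nevertheless far enough apart to leave room for a smaller copy of the construction around each. The smaller copy forces another ambiguous choice later, and so on for $B$ levels.

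Let $L^\star(d,T,R,\delta)$ be the least $L$ such that every action set admits an $(L,\delta)$-list replicable algorithm with expected regret at most $R$ on all instances.

> **Corollary 6.1 (Optimal List Size).** There is a universal constant $C$ such that, for $d\ge5$, $\ 1/T\le\delta\le1/2$ and $(d\log T)^C\le\Gamma\le T^{1/8}$,
> $$L^\star(d,T,\Gamma\sqrt T,\delta)=\Theta\Big(d\log\frac{\log T}{\log\Gamma}\Big).$$

For long horizons, regret $T^{1/2+\alpha}$ with $\alpha\le1/8$ therefore requires and admits $\Theta(d\log(1/\alpha))$ traces. Regret $(d\log T)^C\sqrt T$ corresponds to $\Theta(d\log\log T)$ traces. Both results are proved in Appendix D.

**Remark 6.1 (Analysis).** The fixed-point step of the proof follows the Poincaré–Miranda argument of Chase et al. (2023). Applied once, it gives a bound of order $d$. The nested helices let us apply it $B$ times in the same $d$ dimensions without disturbing the earlier levels.

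## 7 Conclusion

At high confidence, $\widetilde O(\sqrt T)$ regret costs exactly $K$ traces for $K$ arms. For linear bandits with $d\ge5$ and long horizons, it costs $\Theta(d\log\log T)$ traces when polynomial factors of $d$ are allowed in the regret.

Several questions remain. We have not shown that the factors of $K$ and $d$ in our regret bounds are optimal for these list sizes. The lower bound does not cover $d\le4$. We also do not know whether `ListRound` has a polynomial-time counterpart, or whether Proposition 4.1 extends to action sets that are not known in advance.

## A List Replicable Multi Armed Bandit Proof

### A.1 Proof of Theorem 1

For the analysis, let the algorithm complete $T$ phases regardless of the horizon. The actual trace is a prefix of this run.

Let $\mathcal E$ be the event that, for all $a$ and all $j\le T$, the mean of the first $n_j$ rewards of arm $a$ is within $\eta_j/2$ of $\mu_a$. The sub-Gaussian tail bound and a union bound give $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$.

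While an optimal arm is active, $|\widehat\Delta_a-\Delta_a|\le\eta_j$ for every active $a$. An optimal arm then has $\widehat\Delta_a\le\eta_j<\tau_{j,c}-2\eta_j$, so it is never removed. Hence there are at most $K-1$ removals, and labels lie in $\{0,\dots,K-1\}$.

In lexicographic order of $(j,c)$, the threshold following $\tau_{j,c}$ is $\tau_{j,c}-8\eta_j$. The *zones* $Z_{j,c}=[\tau_{j,c}-3\eta_j,\tau_{j,c}+3\eta_j]$ are therefore pairwise disjoint and decreasing.

**Step 1: The phases of the removals determine the trace.** Labels only increase. Let $c$ be the label at the end of phase $j$, and consider an arm $a$ removed in that phase under label $c'\le c$.

- If the removal was not close, then $\widehat\Delta_a>\tau_{j,c'}+2\eta_j\ge\tau_{j,c}+2\eta_j$.
- If it was close, then $c'<c$, so $\widehat\Delta_a\ge\tau_{j,c'}-2\eta_j\ge\tau_{j,c}+6\eta_j$.

Every surviving arm $b$ has $\widehat\Delta_b<\tau_{j,c}-2\eta_j$, so $\Delta_a>\Delta_b$. By induction, after each phase every removed arm has a strictly larger gap than every active arm. The active set is thus determined by its size, and the trace is determined by the phases in which the removals occur.

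Let $\Delta_{(i)}$ be the $i$-th largest gap. Order statistics are $1$-Lipschitz in $\ell_\infty$. So the value tested for the $i$-th removal in phase $j$ is within $\eta_j$ of $\Delta_{(i)}$.

**Step 2: Distinct histories have distinct labels.** Let $e_i$ record the phase of the $i$-th removal and whether it was close, with $e_i=\infty$ if that removal never occurs. Let $\mathcal H_i$ be the set of values of $(e_1,\dots,e_i)$ that are possible on $\mathcal E$. The label of such a history is the last index marked close, or $0$ if there is none.

We show by induction that the members of $\mathcal H_i$ have distinct labels. This is trivial for $i=0$. Take $h\in\mathcal H_{i-1}$ with label $c$. If $h$ ends in $\infty$, it has one extension, with the same label.

Otherwise the $i$-th removal is tested against $\tau_{j,c}$ in successive phases $j$, starting from the phase of the previous removal (phase $1$ if $i=1$). If $\Delta_{(i)}$ lies below $Z_{j,c}$, the test removes nothing. If it lies above $Z_{j,c}$, the test makes a removal that is not close. So if $\Delta_{(i)}$ lies in none of these zones, $h$ has one extension, again with label $c$.

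Suppose instead that $\Delta_{(i)}\in Z_{j,c}$ for one of these phases. Then $e_i$ is one of the following:

- a close removal in phase $j$;
- a removal in phase $j$ that is not close, which requires $\Delta_{(i)}>\tau_{j,c}+\eta_j$;
- a removal in phase $j+1$ that is not close (or $\infty$ if $j=T$), which requires $\Delta_{(i)}<\tau_{j,c}-\eta_j$.

The last two cases exclude each other. Thus $h$ has at most one extension with label $c$, and at most one with the new label $i$. The zones are disjoint and the labels in $\mathcal H_{i-1}$ are distinct, so at most one $h$ can produce label $i$. This completes the induction.

Hence $|\mathcal H_{K-1}|\le K$. By Step 1, at most $K$ traces occur on $\mathcal E$.

**Step 3: Regret.** An arm that survives phase $j$ has $\Delta_a\le\tau_{j,0}=2^{1-j}$. So an arm pulled in phase $j$ has $\Delta_a\le2^{2-j}$, which also holds for $j=1$. A suboptimal arm is therefore pulled at most $1+8192K^2\log(2KT/\delta)/\Delta_a^2$ times. This gives the first bound.

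For the second, put $\Delta_0=\sqrt{K^3\log(KT/\delta)/T}$. Arms with gap at most $\Delta_0$ cost at most $T\Delta_0$ in total. The others cost $O(K^3\log(KT/\delta)/\Delta_0)$. ∎

## B List Replicable Rounding Proofs

### B.1 Proof of Proposition 4.1

**Step 1: The algorithm and its regret.** Let $V_t=I+\sum_{s<t}a_sa_s^\top$, and let $\widehat\theta_t$ be the ridge estimate. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$, for all $t\le T$,
$$\|\widehat\theta_t-\theta\|_{V_t}\le b:=1+\sqrt{d\log(1+T)+2\log(1/\delta)}.$$
We work on this event.

Start a new batch whenever $\det V_t$ exceeds twice its value at the current batch start. There are at most $B_0=1+\lceil d\log_2(1+T)\rceil$ batches. Put $n=dB_0$ and $\alpha=16n(b+1)$.

At a batch start with matrix $V$, round the coordinates of $V^{1/2}\widehat\theta_t$ one at a time. Each goes to the midpoint of its cell in the grid $u_h+\alpha\mathbb Z$, where $h$ is the string of all cell indices produced so far. Multiply the result by $V^{-1/2}$ to get $\widetilde\theta$. Then $\|\widetilde\theta-\theta\|_V\le\widetilde b:=b+\alpha\sqrt d/2$. Throughout the batch, maximize $\langle a,\widetilde\theta\rangle+\widetilde b\|a\|_{V^{-1}}$ over $A_t$.

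As in Deb et al. (2026), optimism and the determinant rule bound the regret of round $t$ by
$$2\widetilde b\|a_t\|_{V^{-1}}\le2\sqrt2\,\widetilde b\|a_t\|_{V_t^{-1}}.$$
The elliptical potential bound $\sum_t\|a_t\|^2_{V_t^{-1}}\le2d\log(1+T)$ then gives regret $O(\widetilde b\sqrt{dT\log T})=\widetilde O(d^{7/2}\sqrt T)$, for any shifts.

**Step 2: Choosing the shifts.** Take a $(1+T)^{-1/2}$-net $\mathcal Z$ of $\Theta$ of size at most $(3\sqrt{1+T})^d$. The net point $z$ nearest to $\theta$ satisfies $\|\widehat\theta_t-z\|_{V_t}\le b+1$.

A string $h$, together with the shifts of its proper prefixes, determines the past actions and hence $V$. For each $z\in\mathcal Z$, form a tree of depth at most $n$. The children of $h$ are the cells that meet the interval of radius $b+1$ around the next coordinate of $V^{1/2}z$. A run follows a path in the tree of its nearest net point, and the leaf determines its trace.

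Draw the shifts independently and uniformly from $[0,\alpha)$, and reveal them in breadth-first order. Given the past, a node has two children with probability $2(b+1)/\alpha=1/(8n)$, and otherwise has one.

Until the $L$-th split, each level has at most $L$ revealed nodes. So if there are more than $L$ leaves, then $L$ of the first $nL$ revealed nodes split. This has probability at most $\binom{nL}{L}(8n)^{-L}\le(e/8)^L<2^{-L}$. For $L=\lceil\log_2|\mathcal Z|\rceil=O(d\log T)$, a union bound gives shifts for which every tree has at most $L$ leaves. Fix those shifts. ∎

### B.2 Proof of Theorem 2

We use the symmetric Lovász local lemma. If each of finitely many events has probability at most $1/(eQ)$ and is mutually independent of all but at most $Q-1$ of the others, then with positive probability none occurs.

**Lemma B.1 (Miller et al., 2015).** *Let $b_x$ be finitely many reals, and let $U_x$ be independent exponential variables of rate $\lambda$. The probability that at least $k+1$ of the scores $U_x+b_x$ are within $r$ of their maximum is at most $(\lambda r)^k$.*

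*Proof.* Condition on the set of indices with the $k$ largest scores and on all the other scores. Let $v$ be the largest of the other scores. By memorylessness, the top $k$ scores are independent, and each is $\max\{v,b_x\}$ plus an exponential variable of rate $\lambda$. The event requires all of them to be at most $v+r$. ∎

Set
$$Q=(6000B/\kappa)^{d+1},\qquad\lambda=4\log Q,\qquad m=\lceil\log(6Q)/\log\gamma\rceil .$$
Since $W\ge2$, we have $6000B/\kappa\le2^{25}W^3\le W^{28}$. Therefore
$$m=O\Big(\frac{d\log W}{\log\gamma}\Big),\qquad 4eB\kappa\lambda\le\frac{16e\cdot28\,(d+1)B}{3000\,W}\le\frac1\gamma. \tag{1}$$
Also $Bm\le Q$, since both factors are at most $\sqrt Q$.

**Step 1: A $D_j$-ball of radius $4$ contains at most $Q$ points of $\mathcal N_j$.** Let $z$ be the center. The functions $(\varepsilon_j+\Delta_x)/(\varepsilon_j+\Delta_z)$ on $\operatorname{conv}A$ have affine numerators, so they lie in a linear space of dimension at most $d+1$.

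For $x$ in the ball, these functions take values in $[e^{-4},e^4]$, where the logarithm is $e^4$-Lipschitz. Distinct net points thus give functions more than $e^{-4}\kappa/B$ apart in the supremum norm. The volume bound for packings in a normed space limits their number to $(1+2e^8B/\kappa)^{d+1}\le Q$.

**Step 2: Lists attached to net points.** For $z\in\mathcal N_j$ and a history $h\in\mathcal N_1\times\dots\times\mathcal N_{j-1}$, let $S_h(z)$ be the set of $x\in\mathcal N_j$ whose score $u_{h,x}-D_j(z,x)$ is within $4\kappa$ of the largest score. The score of $z$ itself is nonnegative and all shifts are at most $1$, so
$$D_j(z,x)\le1+4\kappa\qquad\text{for all }x\in S_h(z). \tag{2}$$

For $j\ge2$, give each $z\in\mathcal N_j$ a parent $\pi(z)\in\mathcal N_{j-1}$ with $D_{j-1}(z,\pi(z))\le\kappa/B$. Define
$$\mathcal H_j(z)=\{(h,x):h\in\mathcal H_{j-1}(\pi(z)),\ x\in S_h(z)\},$$
where $\mathcal H_0$ contains only the empty history.

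Given $\theta$, choose $z_B\in\mathcal N_B$ with $D_B(\theta,z_B)\le\kappa/B$, and put $z_{j-1}=\pi(z_j)$. Since the metrics increase with $j$, the triangle inequality gives $D_j(\theta,z_j)\le\kappa$ for all $j$.

If $D_j(\widehat\theta_j,\theta)\le\kappa$, then each score at $\widehat\theta_j$ differs from the corresponding score at $z_j$ by at most $2\kappa$. Hence $\widetilde\theta_j\in S_h(z_j)$. By (2), $D_j(\widetilde\theta_j,\theta)\le1+5\kappa\le\log3$, which proves part 1. If all inputs are accurate, the output sequence lies in $\mathcal H_B(z_B)$.

**Step 3: Choosing shifts with $|\mathcal H_j(z)|\le1+jm$ for all $z$.** Suppose the shifts at levels below $j$ have been fixed with this property. Draw independent exponential variables $U_{h,x}$ of rate $\lambda$ for level $j$, and set $u_{h,x}=\min\{U_{h,x},1\}$.

Fix $z\in\mathcal N_j$. Write $\mathcal H=\mathcal H_{j-1}(\pi(z))$, and let $\mathcal B$ be the set of points of $\mathcal N_j$ within distance $2$ of $z$. For $h\in\mathcal H$, let $1+Y_h$ count the points $x\in\mathcal B$ for which $U_{h,x}-D_j(z,x)$ is within $4\kappa$ of its maximum over $\mathcal B$. Call $z$ *bad* if either

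- $U_{h,x}>1$ for some $(h,x)\in\mathcal H\times\mathcal B$, or
- $\sum_{h\in\mathcal H}Y_h\ge m$.

If $z$ is not bad, then (2) gives $|S_h(z)|=1+Y_h$ for each $h\in\mathcal H$. Hence $|\mathcal H_j(z)|\le|\mathcal H|+m\le1+jm$.

The first alternative has probability at most $Bm\cdot Q\cdot e^{-\lambda}\le Q^{-2}\le1/(6Q)$.

The second requires $Y_h\ge k_h$ for all $h$, for some nonnegative integers $k_h$ that sum to $m$. The $Y_h$ are independent, because different histories use different shifts. Since $|\mathcal H|+m-1\le Bm$, Lemma B.1 and (1) bound its probability by
$$\binom{|\mathcal H|+m-1}{m}(4\kappa\lambda)^m\le(4eB\kappa\lambda)^m\le\gamma^{-m}\le\frac1{6Q}.$$

Thus $z$ is bad with probability at most $1/(3Q)$. This event shares variables only with the events of net points within distance $4$ of $z$. By Step 1 there are at most $Q-1$ such other points. The local lemma gives shifts for which no $z$ is bad, which completes the induction.

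The list size is at most $1+Bm$, and (1) proves part 2. ∎

## C List Replicable Linear Bandit Proof

### C.1 Proof of Lemma 5.1

The theorem of Kiefer and Wolfowitz (1960), applied in the span of $C$, gives a finitely supported distribution $\nu$ on $C$ with $\langle b,v\rangle^2\le d\,\mathbb E_{a\sim\nu}\langle a,v\rangle^2$ for all $b\in C$ and all $v$. Its mean lies in $C$ by convexity.

Replace each support point by a finite mixture of points of $A$ with that mean. The overall mean is unchanged, and by Jensen's inequality $\mathbb E\langle a,v\rangle^2$ can only increase. Carathéodory's theorem then reduces the support to $(d+1)(d+2)/2\le3d^2$ points while preserving first and second moments. ∎

### C.2 Proof of Theorem 3

If $G>T$, there is one trace and the regret is at most $2T\le2\sqrt{GT}$. Assume $G\le T$, so that $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_B$. Let all $B$ batches finish, even past the horizon. Truncation increases neither the regret nor the number of traces.

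**Step 1: Concentration.** Given the past, the actions of batch $j$ are fixed. Let $V_j$ be their Gram matrix. Every unit projection of $V_j^{1/2}(\widehat\theta_j-\theta)$ is then $1$-sub-Gaussian. A $1/2$-net of the sphere with at most $5^d$ points, and a union bound over batches, give
$$\|\widehat\theta_j-\theta\|_{V_j}\le\beta\qquad\text{for all }j$$
with probability at least $1-\delta$. We work on this event.

**Step 2: Accuracy in $D_j$.** We show by induction that $D_j(\widetilde\theta_j,\theta)\le\log3$, with $D_0$ defined from $\varepsilon_0=1$. For $j=0$ this holds because $\Delta_{\widetilde\theta_0}\equiv0$ and $0\le\Delta_\theta\le2$.

Assume it for $j-1$. Then $\varepsilon_{j-1}+\Delta_\theta$ and $\varepsilon_{j-1}+\Delta_{\widetilde\theta_{j-1}}$ agree within a factor of $3$. Hence, inside $\operatorname{conv}A$,
$$\{\Delta_\theta\le\varepsilon_{j-1}\}\subseteq C_j\subseteq\{\Delta_\theta\le17\varepsilon_{j-1}\}. \tag{3}$$

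Put $v=\widehat\theta_j-\theta$. Since $V_j\succeq(G/\varepsilon_j^2)\,\mathbb E_{p_j}[aa^\top]$, Lemma 5.1 gives
$$|\langle b,v\rangle|\le\beta\varepsilon_j\sqrt{d/G}=\kappa\varepsilon_j/8\qquad\text{for all }b\in C_j.$$

Let $a^\star$ be optimal and let $a\in\operatorname{conv}A$. The point
$$b=a^\star+\frac{\varepsilon_j}{\varepsilon_j+\Delta_\theta(a)}(a-a^\star)$$
has gap at most $\varepsilon_j$. By (3), both $b$ and $a^\star$ lie in $C_j$. Therefore
$$|\langle v,a-a^\star\rangle|\le\tfrac\kappa4\big(\varepsilon_j+\Delta_\theta(a)\big).$$

It follows that $\Delta_{\widehat\theta_j}(a^\star)=\max_a\{\langle v,a-a^\star\rangle-\Delta_\theta(a)\}$ lies in $[0,\kappa\varepsilon_j/4]$. The identity
$$\Delta_{\widehat\theta_j}(a)=\Delta_\theta(a)-\langle v,a-a^\star\rangle+\Delta_{\widehat\theta_j}(a^\star)$$
now gives $|\Delta_{\widehat\theta_j}(a)-\Delta_\theta(a)|\le\frac\kappa2(\varepsilon_j+\Delta_\theta(a))$. Thus $D_j(\widehat\theta_j,\theta)\le-\log(1-\kappa/2)\le\kappa$. Part 1 of Theorem 2 completes the induction.

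**Step 3: List size.** The trace is a function of $(\widetilde\theta_1,\dots,\widetilde\theta_B)$. Step 2 shows that all inputs to `ListRound` are accurate, so part 2 of Theorem 2 gives the stated list size.

**Step 4: Regret.** The mean of $p_j$ lies in $C_j$, and $\Delta_\theta$ is affine. So (3) gives $\mathbb E_{p_j}\Delta_\theta\le17\varepsilon_{j-1}$. Rounding up the counts adds at most $3d^2$ pulls, each with gap at most $2$. Batch $j$ therefore costs at most
$$17G\varepsilon_{j-1}/\varepsilon_j^2+6d^2=17\sqrt{GT}+6d^2\le23\sqrt{GT}.$$

The final action has gap $0$ under $\widetilde\theta_B$, so by Step 2 its true gap is at most $2\varepsilon_B$. It costs at most $2T\varepsilon_B\le2T^{2^{-(B+1)}}\sqrt{GT}$. ∎

## D Lower Bound Proofs

### D.1 Proof of Theorem 4

Symbols in this appendix are independent of those in Sections 3–5. Let $m=\lfloor(d-2)/3\rfloor$, so $N=mB$. Write the regret bound in the theorem as $R=\Gamma\sqrt T$, where $\Gamma=T^{4^{-B}}/(5N)^{10}\ge1$.

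**Step 1: Scales.** Put $\Lambda=(4N)^9$ and $s_1=w_1=1/(4\sqrt m)$. For $j=1,\dots,B$, define
$$\varepsilon_j=s_jw_j,\qquad E_j=\varepsilon_jR,\qquad M_j=\lceil(\Lambda E_j)^{1/4}\rceil,$$
$$s_{j+1}=\frac{s_j}{40M_j},\qquad w_{j+1}=\frac{w_j}{40M_j^2},\qquad n_j=\Big\lceil\frac{64NR}{\varepsilon_j}\Big\rceil.$$
Here $s_j$ and $w_j$ will be the sizes of level $j$ in action space and in parameter space. The learner will have to decide level $j$ by time $n_j$.

We claim that $\Lambda^2E_j\ge R^{4^{1-j}}$ for $j\le B$. For $j=1$, this follows from $\Lambda^2\ge16m$. If it holds for $j$, then
$$E_j\ge T^{2\cdot4^{-B}}/\Lambda^2=\Gamma^2(5N)^{20}/(4N)^{18}\ge65N\Gamma^2. \tag{4}$$
In particular, $22\le M_j\le1.1(\Lambda E_j)^{1/4}$. Since $1600\cdot1.1^3\le\Lambda^{3/4}$,
$$E_{j+1}=\frac{E_j}{1600M_j^3}\ge E_j^{1/4}\Lambda^{-3/2}.$$
Thus $\Lambda^2E_{j+1}\ge(\Lambda^2E_j)^{1/4}$, which proves the claim. By (4),
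$$n_1\le\dots\le n_B\le65NR^2/E_B\le T.$$

**Step 2: One pair of helices.** Fix $j$ and write $M=M_j$. On the grid $\mathcal G_j=\{0,M^{-2},2M^{-2},\dots,1\}$, define
$$f_j(p)=(p,\cos Mp,\sin Mp),\qquad g_j(p)=\Big(p,\frac{\cos Mp}M,\frac{\sin Mp}M\Big).$$
Both have norm at most $\sqrt2$. Define also
$$\varphi_j(p,q)=\frac{(p-q)^2}2+\frac{1-\cos M(p-q)}M=\frac{p^2+q^2}2+\frac1M-\langle f_j(p),g_j(q)\rangle.$$

For grid points $p,q$ with $u=|p-q|$, we have $\varphi_j(p,q)\ge u/(3M)$. Indeed, if $u\ge1/M$, the first term is at least $u/(2M)$. If $M^{-2}\le u\le1/M$, the second term is at least $Mu^2/3\ge u/(3M)$.

The maps $g_j$ and $f_j$ are Lipschitz with constants $\sqrt2$ and $\sqrt2M$. Writing $\varphi_j=\varphi_j(p,q)$, we obtain
$$\|g_j(p)-g_j(q)\|\le5M\varphi_j,\qquad\|f_j(p)-f_j(q)\|\le5M^2\varphi_j. \tag{5}$$
Direct expansion also gives
$$\|f_j(p)-f_j(q)\|^2=u^2+2(1-\cos Mu)\le2M\varphi_j. \tag{6}$$

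**Step 3: Nesting the helices.** From now on, $p$ and $q$ belong to $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_B$. Put
$$X_{>j}(p)=\sum_{k>j}s_kf_k(p_k),\qquad Y_{>j}(q)=\sum_{k>j}w_kg_k(q_k),$$
and write $X=X_{>0}$, $Y=Y_{>0}$. Then $\|X_{>j}\|\le2s_{j+1}$ and $\|Y_{>j}\|\le2w_{j+1}$. Define
$$\ell(p,q)=\sum_{j=1}^B\Big[\varepsilon_j\varphi_j(p_j,q_j)+w_j\big\langle g_j(p_j)-g_j(q_j),X_{>j}(p)\big\rangle+s_j\big\langle f_j(q_j)-f_j(p_j),Y_{>j}(q)\big\rangle\Big].$$

By (5) and the definitions of $s_{j+1}$ and $w_{j+1}$, the second and third terms in each bracket are each at most a quarter of the first in absolute value. Hence
$$\ell(p,q)\ge\frac12\sum_j\varepsilon_j\varphi_j(p_j,q_j)\ge0,\qquad\ell(q,q)=0. \tag{7}$$

The terms of $\ell$ that involve both $p$ and $q$ sum to $-\langle X(p),Y(q)\rangle$. Thus
$$\ell(p,q)=\Phi(p)+\Psi(q)-\langle X(p),Y(q)\rangle, \tag{8}$$
where
$$\Phi(p)=\sum_j\Big[\tfrac{\varepsilon_j}2\big(p_j^2+M_j^{-1}\big)+w_j\langle g_j(p_j),X_{>j}(p)\rangle\Big],$$
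$$\Psi(q)=\sum_j\Big[\tfrac{\varepsilon_j}2\big(q_j^2+M_j^{-1}\big)+s_j\langle f_j(q_j),Y_{>j}(q)\rangle\Big].$$
Both are at most $2\varepsilon_1=1/(8m)$ in absolute value.

We now take $m$ copies. For $\mathbf p=(p^1,\dots,p^m)$ and $\mathbf q=(q^1,\dots,q^m)$ in $\mathcal G^m$, set
$$a(\mathbf p)=\Big(X(p^1),\dots,X(p^m),\ 2\sum_i\Phi(p^i),\ \tfrac12\Big),$$
$$\theta(\mathbf q)=\Big(Y(q^1),\dots,Y(q^m),\ -\tfrac12,\ -2\sum_i\Psi(q^i)\Big).$$
These vectors lie in $\mathbb R^{3m+2}\subseteq\mathbb R^d$ and have squared norm at most $\frac14+\frac1{16}+\frac14<1$. They form the sets $A$ and $\Theta_0$.

By (8), $\langle a(\mathbf p),\theta(\mathbf q)\rangle=-\sum_i\ell(p^i,q^i)$. By (7), the best mean reward is $0$, and the gap of $a(\mathbf p)$ under $\theta(\mathbf q)$ is
$$\Delta_{\mathbf q}(\mathbf p)=\sum_i\ell(p^i,q^i).$$
This is positive for $\mathbf p\ne\mathbf q$, so an action determines its index $\mathbf p$.

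**Step 4: Neighbors at level $j$ are indistinguishable up to time $n_j$.** Call $\mathbf q,\mathbf r\in\mathcal G^m$ *$j$-close* if they agree at all levels below $j$ and $|q^i_j-r^i_j|\le M_j^{-2}$ for all $i$. Deeper levels are unrestricted. We claim that the laws of the first $n_j$ actions under $j$-close instances are within total variation distance
$$\zeta:=1/(2N^3).$$

Consider one copy, with indices $q,r$. We have
$$\|Y(q)-Y(r)\|\le\sqrt2\,w_jM_j^{-2}+4w_{j+1}\le2w_jM_j^{-2},\qquad\|X(q)-X(r)\|\le4s_j.$$
By (8), for every $p$,
$$\ell(p,r)-\ell(p,q)=\ell(q,r)+\langle X(p)-X(q),Y(q)-Y(r)\rangle.$$
Taking $p=r$ and using (7) gives $0\le\ell(q,r)\le4s_j\|Y(q)-Y(r)\|$.

By (6), (7) and $s_{k+1}/w_{k+1}=M_ks_k/w_k$,
$$s_k\|f_k(p_k)-f_k(q_k)\|\le2\sqrt{\ell(p,q)\,s_{k+1}/w_{k+1}}.$$
The right side grows by a factor of at least $2$ from one $k$ to the next. Summing over $k<j$ and bounding the remaining levels by $4s_j$ gives
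$$\|X(p)-X(q)\|\le4s_j+4\sqrt{\ell(p,q)\,s_j/w_j}.$$
Combining these bounds,
$$|\ell(p,r)-\ell(p,q)|\le M_j^{-2}\Big(16\varepsilon_j+8\sqrt{\varepsilon_j\ell(p,q)}\Big).$$

Sum over the copies and apply Cauchy–Schwarz. The squared difference between the mean rewards of $a(\mathbf p)$ under the two instances is at most
$$M_j^{-4}\big(512m^2\varepsilon_j^2+128m\varepsilon_j\Delta_{\mathbf q}(\mathbf p)\big).$$

The expected regret under $\mathbf q$ is at most $R$, and $n_j\le65NR/\varepsilon_j$. The chain rule for relative entropy over the first $n_j$ rounds therefore gives
$$\mathrm{KL}\le\frac{256m^2\varepsilon_j^2n_j+64m\varepsilon_jR}{M_j^4}\le\frac{16704N^3E_j}{M_j^4}\le\frac{16704N^3}{\Lambda}\le\frac1{2N^6}.$$
Pinsker's inequality proves the claim.

**Step 5: The trace reveals $N$ bits.** Let $b_{j,i}=1$ if more than half of the first $n_j$ actions have $p^i_j>1/2$, and let $b_{j,i}=0$ otherwise. Put $\rho=1/(N+1)$.

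Suppose $q^i_j\in\{0,1\}$ and $b_{j,i}\ne q^i_j$. Then at least $n_j/2$ actions have $|p^i_j-q^i_j|\ge1/2$, and by (7) each has gap at least $\varepsilon_j/16$. The regret is then at least $n_j\varepsilon_j/32\ge2NR$. By Markov's inequality,
$$q^i_j\in\{0,1\}\quad\Longrightarrow\quad\mathbb P_{\mathbf q}(b_{j,i}\ne q^i_j)\le\frac1{2N}\le\rho. \tag{9}$$

Order the pairs $(j,i)$ lexicographically. Let $\mathcal C_{j,i}$ be the event that $b_{j,i}$ is the first bit equal to $1$, and let $\mathcal C_0$ be the event that all bits are $0$. These $N+1$ events partition the traces. The event $\mathcal C_{j,i}$ depends only on the first $n_j$ actions.

**Step 6: Balancing the events level by level.** We construct an instance $\mathbf q$. Suppose its levels below $j$ have been fixed.

For $v\in\mathcal G_j^m$, consider the instance that has these levels, has level $j$ equal to $v$, and has all deeper levels zero. Let $F_i(v)$ be the probability of $\mathcal C_{j,i}$ under this instance. Extend $F_i$ continuously to $[0,1]^m$ by multilinear interpolation on each grid cell. By (9), $F_i\le\rho$ on the face $v_i=0$.

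By Brouwer's theorem, the map whose $i$-th coordinate is $v_i+\rho-F_i(v)$, clipped to $[0,1]$, has a fixed point $v^\ast$. If $0<v_i^\ast<1$, then $F_i(v^\ast)=\rho$. If $v_i^\ast=0$, then $F_i(v^\ast)\ge\rho$, so equality holds again. If $v_i^\ast=1$, then $F_i(v^\ast)\le\rho$. Thus
$$F_i(v^\ast)\le\rho,\qquad\text{with equality unless }v^\ast_i=1. \tag{10}$$

Fix level $j$ of $\mathbf q$ to be a nearest corner of a grid cell containing $v^\ast$. In particular, $q^i_j=1$ whenever $v^\ast_i=1$.

However the deeper levels are later chosen, $\mathbf q$ is $j$-close to the instances at all corners of that cell. The value $F_i(v^\ast)$ is an average of its values at those corners. Step 4 therefore gives
$$|\mathbb P_{\mathbf q}(\mathcal C_{j,i})-F_i(v^\ast)|\le\zeta. \tag{11}$$

After all $B$ levels are fixed, (10) and (11) give $\mathbb P_{\mathbf q}(\mathcal C_{j,i})\le\rho+\zeta\le1/N$ for every $(j,i)$. For $\mathcal C_0$ there are two cases.

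- If $v^\ast_i=1$ at some level $j$, then $q^i_j=1$, and (9) gives $\mathbb P_{\mathbf q}(\mathcal C_0)\le\rho$.
- Otherwise equality holds in (10) throughout. Then $\mathbb P_{\mathbf q}(\mathcal C_0)\le1-N(\rho-\zeta)=\rho+\frac1{2N^2}\le\frac1N$.

Each trace belongs to one of these events, so each trace has probability at most $1/N$ under $\theta(\mathbf q)$. ∎

### D.2 Proof of Corollary 6.1

Put $r=\log T/\log\Gamma\ge8$.

**Upper bound.** Apply Theorem 3 with $B=\lceil\log_2r\rceil$, $\gamma=dB$ and failure probability $1/T$. The list size is $O(dB)=O(d\log r)$. Since $T^{2^{-(B+1)}}\le\Gamma^{1/2}$, the expected regret is at most $(d\log T)^{O(1)}\Gamma^{1/2}\sqrt T+2$. This is at most $\Gamma\sqrt T$ when $C$ is large enough.

**Lower bound.** Take $B=\lfloor\log_4(r/2)\rfloor\ge1$ in Theorem 4. Since $N\le d\log T$, for large $C$ we have
$$T^{4^{-B}}\ge\Gamma^2\ge\Gamma(5N)^{10}.$$
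So the theorem applies to every algorithm with expected regret at most $\Gamma\sqrt T$. It gives $L\ge(1-\delta)N\ge N/2=\Omega(d\log r)$. ∎
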